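# Beyond the Entropy Potential: A Stability Dichotomy and PPAD-Completeness for Resource Selection Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Resource Selection Game, red and blue agents each choose one accessible resource and rate it by a common function $p$ of the fraction of their own color. For monotone $p$, a recently discovered entropy potential shows that improving moves reach a pure Nash equilibrium in polynomial time.

We first prove a converse. If $p$ is continuous, has finitely many strictly monotone pieces and is not monotone, then deciding whether a pure equilibrium exists is NP-complete.

Our main result is that randomization and approximation do not restore tractability. For every continuous single-peaked utility in Zeiler's model, wherever its peak lies, computing a mixed $\varepsilon$-equilibrium is PPAD-complete for a constant $\varepsilon>0$. For the same utilities, deciding whether best responses converge under a given periodic schedule is PSPACE-complete. Both results extend to all non-monotone polynomials with $p(0)\le p(1)$. All hardness results hold on graphs of bounded degree, with constants that depend on $p$.

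# 1 Introduction

When people choose a school or a neighborhood, they often care about who else makes the same choice. Since Schelling [Sch71], most models have assumed that a larger share of one's own group is never worse. A family may instead want a mixed school, where its child is neither isolated nor surrounded only by its own group. Its utility then rises to a peak and falls again.

Small examples show that such families can chase one another forever [Zei25]. These examples leave two questions open. Does every departure from monotonicity destroy the guarantee of stability? And is the damage superficial, so that an almost stable outcome is easy to find once agents may randomize? We answer the first question for all continuous, piecewise strictly monotone utilities. We answer the second, in the negative, for a class that contains the continuous single-peaked utilities of [Zei25].

## 1.1 Related Work

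Gadea Harder et al. [GKLS23] introduced the game for homophilic agents. Zeiler [Zei25] replaced their utilities by single-peaked ones, analyzed cycles and binary trees, and gave instances without equilibria. Our Lemma 3.1 generalizes the two-resource chase used there.

The strongest positive result is due to Alimi et al. [AHL+26]. They show that a sum of log-multinomial coefficients, the *entropy potential*, guarantees fast convergence for monotone utilities. This also covers the small peaks left open in [Zei25], since there $p$ is non-increasing on the fractions that can occur. They further prove that their particular function is a potential only for monotone utilities. That statement leaves room for other potentials, and for equilibria that exist without any potential. Characterizations of the latter, stronger kind are known for weighted congestion games [HK12].

Deciding equilibrium existence is NP-hard in Schelling games on graphs [KBFN21] and in Hedonic Diversity Games [BEI19, BE20], where each agent has her own preferences. Single-peaked Schelling games are studied in [BBLM22, FLMS23]. Among congestion games, PPAD-completeness is known for splittable flows with player-specific costs [KW20]. PSPACE-completeness of questions about dynamics is known for weighted or player-specific games [MS09]. In our game the agents are unweighted, the resources are identical, and everybody shares one fixed utility function.

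## 1.2 Model

An instance is a bipartite *accessibility graph* $G=(Q\cup A,E)$ on resources $Q$ and agents $A$. Each agent is red or blue and selects an adjacent resource. Her utility is $p(\rho)$, where $\rho$ is the fraction of her color among the users of that resource, herself included. We write $\Delta_G$ for the largest degree of a resource. An agent of degree one is *pinned*, and all others are *mobile*.

The *offer* of a resource to an agent is the utility she would have there, given the choices of the others. A profile is an *impact-aware equilibrium* (IAE), that is, a pure Nash equilibrium, if every agent uses a resource with the best offer. In a mixed profile the agents randomize independently and offers are expectations. It is an *$\varepsilon$-equilibrium* if no agent can raise her expected utility by more than $\varepsilon$.

**Definition 1.1.** A function $p\colon[0,1]\to\mathbb R$ is *admissible* if it is continuous and has finitely many pieces, each strictly monotone. Its values are called *levels*. A *flank* is a maximal open interval on which $p$ is strictly monotone, and it is *rising* or *falling* accordingly. If the images of two flanks overlap, their *matching* $\sigma$ sends a point of the first to the point of the second with the same level.

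We call $p$ *single-peaked* if it is continuous and has the form used in [Zei25]. This means that for some $\Lambda\in(0,1)$ it increases strictly on $[0,\Lambda]$ from $p(0)=0$, and
$$p(x)=p\Big(\frac{\Lambda(1-x)}{1-\Lambda}\Big)\qquad\text{for }x>\Lambda .$$

Our main result needs only the following local property. A *power function* is a map $x\mapsto cx^\alpha$.

**Definition 1.2.** An open interval $X\subseteq(0,1)$ is *clean* if

- it contains no number $1/k$ or $1-1/k$ with $k\in\mathbb N$,
- each of $X$ and $1-X$ lies in a flank, and
- each of $p(X)$ and $p(1-X)$ lies in the image of some rising flank.

An admissible $p$ is *skew* if there are clean intervals $X_1,X_2$ with $p(X_1)=p(X_2)$ whose matching $\sigma\colon X_1\to X_2$ is not a power function.

The function $p$ is fixed and is not part of the input. For bounded $\Delta_G$, only finitely many of its values matter.

## 1.3 Our Contribution

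| | monotone [AHL+26] | non-monotone | skew |
|---|---|---|---|
| Existence of an IAE | always | NP-complete (Thm. 3.2) | NP-complete (Thm. 3.2) |
| Finding an $\varepsilon$-equilibrium | polynomial time | ? | PPAD-complete (Thm. 3.11) |
| Convergence under a periodic schedule | always | ? | PSPACE-complete (Thm. 3.12) |

*Table 1: Results for a fixed admissible $p$. Hardness holds for a degree bound and an $\varepsilon>0$ that depend only on $p$. A question mark means that the case of non-skew $p$ remains open.*

Every single-peaked $p$ is skew. So is every non-monotone admissible $p$ with $p(0)\le p(1)$ that is a polynomial or piecewise linear (Lemma 2.1). Within these two classes, each row of Table 1 is therefore a complete dichotomy.

The main difficulty is that influence in this game is mutual. An agent who reacts to another also changes the other's utility, so signals tend to weaken as they are passed on. Circuits with feedback need an amplifier, and we obtain one by duality. If our building blocks could not amplify, some measure on utility levels would never increase along them. We show that on a clean interval such a measure must be a multiple of $dx/x$, which is the measure behind the entropy potential. Two flanks can share this measure only if their matching is a power function.

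This argument is modeled on the alternative between growth and prices in von Neumann's expanding economy [vN45]. It proves that finite gadgets exist, but gives no explicit bound on their size.

# 2 Preliminaries

We begin by identifying skew functions.

**Lemma 2.1.** Let $p$ be admissible and non-monotone with $p(0)\le p(1)$. If $p$ is single-peaked, piecewise linear or a polynomial, then $p$ is skew.

*Proof.* Let $\sigma$ be the matching of two adjacent flanks, restricted to points near their common end. We claim that $\sigma$ is a power function on no interval.

In the first two cases $\sigma$ is affine and decreasing, whereas a positive decreasing power function is strictly convex. If $p$ is a polynomial, the identity $p(x)=p(cx^\alpha)$ on an interval forces $\alpha=c=1$, since distinct real powers of $x$ are linearly independent. This is impossible for distinct flanks.

Choose $x$ such that neither $x$ nor $\sigma(x)$ has the form $1/k$ or $1-1/k$, and such that none of $p(x)$, $p(1-x)$, $p(1-\sigma(x))$ is the level of an endpoint of a flank. This excludes only countably many $x$. Each of the three levels is crossed by $p$, and its crossings alternate in direction. If no crossing were upward, there would be exactly one, which would give $p(0)>p(1)$. Hence each level is attained on a rising flank. A small neighborhood $X_1$ of $x$ and its image $X_2=\sigma(X_1)$ are then clean. ∎

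Next we describe the smallest interaction between the colors. For $1\le r<n$, the *square* $(r,n)$ is a resource with $r-1$ pinned red agents, $n-r-1$ pinned blue agents, and one mobile agent of each color. Put
$$x^-=\frac{r-1}{n-1},\qquad x^0=\frac rn,\qquad x^+=\frac r{n-1},\qquad J=[x^-,x^0],\qquad I=[x^0,x^+].$$
The mobile red agent is offered $p(x^0)$ if the mobile blue agent is present, and $p(x^+)$ otherwise. The blue one is offered $p(1-x^0)$ if the red one is present, and $p(1-x^-)$ otherwise.

A square *lies in* a set if $I\cup J$ does. This interval has length $1/(n-1)$. We write $I^\circ$ for the interior of $I$.

**Lemma 2.2.** Every point of a clean interval belongs to $I^\circ$ for squares with arbitrarily large $n$. The same holds for $J^\circ$.

*Proof.* We have $x\in I^\circ$ exactly if $n-1<r/x<n$. Since $1/x$ is not an integer, $r/x$ is not an integer for infinitely many $r$, and we take $n=\lceil r/x\rceil$. For the second claim, apply this to $1-x$ and note that $1-J(r,n)=I(n-r,n)$. ∎

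The measures $dx/x$ and $dx/(1-x)$ give $I$ and $J$, respectively, the same mass $\ln\frac n{n-1}$. This identity is the four-cycle condition [MS96] for the entropy potential. The next lemma shows that it has essentially no other solution.

**Lemma 2.3 (Rigidity).** Let $\mu,\nu$ be finite Borel measures on a clean interval $X$. Suppose that every square in $X$ satisfies
$$\nu(J^\circ)\le\mu(I)\qquad\text{and}\qquad\mu(I^\circ)\le\nu(J).$$
Then $d\mu=c\,dx/x$ and $d\nu=c\,dx/(1-x)$ for some $c\ge0$.

*Proof.* If $x\in I^\circ$, then $\mu(\{x\})\le\nu(J)$ and $J\subseteq[x-\frac1{n-1},x)$. By Lemma 2.2 we may let $n\to\infty$, so $\mu$ has no atoms. Symmetrically, $\nu$ has none. Hence $\mu(I)=\nu(J)$ for all squares in $X$, and rational points can be ignored.

For irrational $x$, let $t_n$ be the fractional part of $nx$. Then $x\in I(r,n)$ exactly if $r=\lfloor nx\rfloor$ and $t_n<x$. Likewise, $x\in J(r,n)$ exactly if $r=\lceil nx\rceil$ and $t_n>x$.

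Let $\chi$ be smooth with compact support in $X$. For all $n$ beyond some $n_0\geq 2$, every square with $\chi(r/n)\ne0$ lies in $X$. Multiplying $\mu(I)=\nu(J)$ by $\chi(r/n)$ and summing over $r$ gives
$$\int \mathbf 1[t_n<x]\,\chi\Big(x-\frac{t_n}n\Big)\,d\mu=\int \mathbf 1[t_n>x]\,\chi\Big(x+\frac{1-t_n}n\Big)\,d\nu .$$

We sum over $n_0\le n\le N$ and expand $\chi$ to first order. The remainders are $O(n^{-2})$ uniformly in $x$. The terms $\mathbf 1[t_n<x]=\lfloor nx\rfloor-\lfloor(n-1)x\rfloor$ add up to $Nx+O(1)$. Thus
$$N\int\chi\cdot\big(x\,d\mu-(1-x)\,d\nu\big)=\int\chi' S_N\,d\mu+\int\chi' T_N\,d\nu+O(1),\tag{1}$$
where
$$S_N(x)=\sum_{n=n_0}^N\frac{t_n\,\mathbf 1[t_n<x]}n,\qquad T_N(x)=\sum_{n=n_0}^N\frac{(1-t_n)\,\mathbf 1[t_n>x]}n .$$

Both sums lie in $[0,\ln N]$. Dividing (1) by $N$ and letting $N\to\infty$ shows that $x\,d\mu=(1-x)\,d\nu$, since $\chi$ is arbitrary. Call this measure $\lambda$. The left side of (1) is now zero for every $N$.

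By Weyl's equidistribution theorem and partial summation, $S_N(x)/\ln N\to x^2/2$ and $T_N(x)/\ln N\to(1-x)^2/2$ for irrational $x$. Dividing (1) by $\ln N$ and using dominated convergence, we obtain
$$0=\int\chi'\cdot\Big(\frac x2+\frac{1-x}2\Big)\,d\lambda=\frac12\int\chi'\,d\lambda .$$
So $\lambda$ has distributional derivative zero, which means $d\lambda=c\,dx$. ∎

# 3 Main Results

We first settle the existence of pure equilibria. We then construct the amplifier and apply it to mixed equilibria and dynamics.

## 3.1 Impact-Aware Equilibria

A *chase* consists of two squares that share both of their mobile agents, together with a rational number $x^*$ in a rising flank, such that:

1. If the red agent uses one of the squares, then one of the two agents gains by switching squares.
2. If she uses neither and the blue agent plays a best response, then the better of the two offers to the red agent is $p(x^*)$.

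**Lemma 3.1.** Every non-monotone admissible $p$ has a chase.

*Proof.* Write $g(x)=p(1-x)$. Suppose that a square has $x^+$ in a rising flank and satisfies
$$p(x^+)>p(x^0)\qquad\text{and}\qquad g(x^0)>g(x^-).\tag{2}$$
On two copies of it, red avoids blue and blue follows red. This is a chase with $x^*=x^+$.

If $p$ and $g$ both increase on some interval, any square in its interior will do. Otherwise, the flanks containing $x$ and $1-x$ always have the same direction. A local maximum of $p$ at $x$ then comes with a local minimum at $1-x$. So there is a point $v\in(0,1)$ with an open neighborhood $U$ on which $p$ falls until $v$ and then rises, while $g$ rises until $v$ and then falls.

A square in $U$ that satisfies (2) has $x^+>v$, and we are done. Assume there is none. In $U$, the first inequality of (2) holds whenever $x^0\ge v$, and the second whenever $x^0\le v$. Hence $v$ is irrational, and all squares in $U$ satisfy
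$$x^0<v\ \Rightarrow\ p(x^+)\le p(x^0),\qquad\qquad x^0>v\ \Rightarrow\ g(x^0)\le g(x^-).\tag{3}$$

With $t=r-nv$ we have
$$x^--v=\frac{t-1+v}{n-1},\qquad x^0-v=\frac tn,\qquad x^+-v=\frac{t+v}{n-1}.$$
By equidistribution, for any fixed open subinterval of $(-1,1)$ and all large $T$, some square with $T\le n\le2T$ has $t$ in that subinterval.

We claim that for fixed $C\ge1$ and all small $s>0$,
$$p(v-s)>p(v+Cs)\qquad\text{and}\qquad g(v+s)<g(v-Cs).\tag{4}$$
For the first inequality, take $T=v/(4Cs)$ and $t\in(-v/(4C),0)$. Then $v-s<x^0<v$ and $x^+>v+Cs$, so (3) gives $p(v-s)>p(x^0)\ge p(x^+)>p(v+Cs)$. The second follows in the same way from $T=(1-v)/(4Cs)$ and $t\in(0,(1-v)/(4C))$.

Now let $\kappa=\min\{v,1-v\}/10$ and let $T$ be large. Choose two squares with $n\in[T,2T]$, the first with $t\in(-v,-v+\kappa)$ and the second with $t\in(1-v-\kappa,1-v)$. All six of their points are within $2/T$ of $v$. The points $x_1^+,x_2^-$ are within $2\kappa/T$ of $v$, while $x_1^0,x_2^0$ are at distance at least $4\kappa/T$. Their order is
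$$x_1^-<x_1^0<x_2^-<v<x_1^+<x_2^0<x_2^+ .$$
Using (4) with $s=4\kappa/T$ and $C=1/\kappa$, we get
$$p(x_1^+)<p(x_2^0)<p(x_2^+)<p(x_1^0),\qquad g(x_2^0)<g(x_1^-)<g(x_1^0)<g(x_2^-).$$
So red strictly prefers whichever square blue uses. Blue strictly prefers the first square if red uses the second, and strictly prefers the second otherwise. This is a chase with $x^*=x_2^0$. ∎

**Theorem 3.2.** Let $p$ be admissible. If $p$ is monotone, every sequence of improving moves reaches an IAE within $O(|A|^3)$ steps. Otherwise there is a constant $\Delta$ such that deciding the existence of an IAE is NP-complete on graphs with $\Delta_G\le\Delta$.

*Proof.* The monotone case is [AHL+26, Theorems 1 and 2]. Membership in NP is clear.

For hardness we reduce from Exact Cover by 3-Sets [GJ79]. Each element gets its own copy of a chase. Each triple gets a resource that is accessible to the mobile red agents of its three elements. Writing $x^*=a/b$, we pin $ka-3$ red and $k(b-a)$ blue agents to this resource. For a large constant $k$, its red users have utility $p(x^*)$ if all three mobile agents are present, and less otherwise.

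In an IAE, every mobile red agent uses a triple by property 1. By property 2, that triple is full. The occupied triples therefore form an exact cover.

Conversely, place the red agents according to an exact cover and let the blue agents play best responses. Each mobile red agent has utility $p(x^*)$, and neither her chase nor an unused triple offers more. ∎

**Remark 3.3.** The theorem fails if flat pieces are allowed. Let $p\ge0$ vanish on $[1/2,1]$ and be arbitrary elsewhere. An improving agent then always arrives as a member of a strict minority. So the size $m_q$ of the larger color class at a resource $q$ never grows. Once all $m_q$ are constant, every improving move raises the Rosenthal sum $\sum_q\sum_{j=1}^{j_q}p\big(j/(j+m_q)\big)$, where $j_q$ is the size of the smaller class [Ros73]. Hence an IAE always exists.

## 3.2 An Amplifier

From now on, every mobile agent has exactly two resources.

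A *band* is a color together with a compact interval of levels that has positive length and lies in the image of a rising flank. A *bundle* is a finite multiset of bands, written additively. We write $\operatorname{cov}_{\mathcal P}(\theta)$ for the number of bands of a bundle $\mathcal P$ that contain $\theta$.

A *wire* is a mobile agent together with a band of her color. Her resources are called *source* and *target*, and every possible offer of the target to her must lie in the band. Her *value* is $0$ at the source and $1$ at the target.

A *module* is a finite set of resources together with the agents adjacent to them. Each of its mobile agents is of one of three kinds:

- an *internal* agent has both resources in the module;
- an *input* is a wire with only her target in the module;
- an *output* is a wire with only her source in the module.

Suppose the values of some inputs are fixed. We then *force* internal agents and outputs one at a time. An agent is forced to a resource if she strictly prefers it in every profile that agrees with the fixed inputs and with the agents forced earlier. For an output, this must hold for every target offer in her band.

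**Definition 3.4.** We write $\mathcal P\Rightarrow\mathcal R$ if there is a module with input bands $\mathcal P$ and output bands $\mathcal R$ that has the following property for both $z\in\{0,1\}$. Fixing all inputs to $z$ forces all other mobile agents, and all outputs receive the value $z$. If they receive $1-z$ instead, the module *inverts*.

Placing modules side by side adds their bundles. We may also identify an output of one module with an input of another that has the same band. All forcing steps remain valid, because the target's offers stay in the band. Thus $\mathcal P\Rightarrow\mathcal R$ and $\mathcal R+\mathcal R'\Rightarrow\mathcal R''$ imply $\mathcal P+\mathcal R'\Rightarrow\mathcal R''$.

A resource with a single mobile agent is *private*. By pinning agents we can make it offer $p(x)$ for any rational $x\in(0,1)$. In particular, an unwanted output can be dropped by giving her a private target.

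Our basic component is a threshold cascade in the style of Granovetter [Gra78], tuned to run in both directions.

**Lemma 3.5 (Hub).** Let $W=[w^-,w^+]$ be a band and $\eta>0$. Let $M$ agents of its color, the *ports*, be given with numbers $\alpha_i\le w^+$ and $\beta_i\ge w^-$ such that
$$\#\{i:\alpha_i<\theta\}>\#\{i:\beta_i\le\theta\}\qquad\text{for all }\theta\in W.\tag{5}$$
Then there is a resource, the *hub*, with the properties below. Its mobile agents are the ports and some auxiliary agents of the same color, each of whom has a private second resource.

1. The hub offers a mobile agent $\ell_j$ when $j-1$ other mobile agents use it. The levels $\ell_1<\dots<\ell_N$ lie within $\eta$ of $W$, and consecutive ones differ by at most $\eta$.
2. If each port $i$ is fixed at the hub or is offered at most $\alpha_i$ elsewhere, then all mobile agents that are not fixed are forced to the hub.
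3. If each port $i$ is fixed away from the hub or is offered at least $\beta_i$ elsewhere, then they are all forced away from it.

*Proof.* Let $a(\theta)$ and $b(\theta)$ denote the two sides of (5). Every $c\in W$ has a neighborhood on which $a\ge a(c)$ and $b\le b(c)$. By compactness there is $\delta\in(0,\eta]$ such that $a(\theta')>b(\theta)$ whenever $\theta,\theta'$ are within $\delta$ of $W$ and of each other.

Take a compact interval in a rising flank whose image contains $W$ in its interior and lies within $\delta$ of $W$. Let $x_1<\dots<x_N$ be the fractions $i/(i+s)$ in this interval, and put $\ell_j=p(x_j)$. We obtain these offers by pinning $s$ agents of the other color and a suitable number of the ports' color. For large $s$, any $M+1$ consecutive levels are within $\delta$ of each other, the first $M+1$ are below $w^-$, and the last $M+1$ are above $w^+$.

Define the non-decreasing sequence
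$$F_j=\max\Big\{0,\ \max_{i\le j}\big(i-a(\ell_i)\big)\Big\}.$$
We claim that
$$F_j+a(\ell_j)\ge j\qquad\text{and}\qquad F_j+b(\ell_j)\le j-1.\tag{6}$$
The first inequality holds by definition. For the second, note that $b(\ell_j)\le j-1$, because $b(\ell_j)=0$ for $j\le M+1$ and $b\le M$ throughout. It remains to show $i-a(\ell_i)+b(\ell_j)\le j-1$ for $i\le j$. If $j-i\le M$, this follows from $a(\ell_i)>b(\ell_j)$. Otherwise it follows from $b\le M$.

By (6) we have $F_1=0$. Also $F_N=N-M$, since $a(\ell_i)=M$ for $i\ge N-M$. For each $j\ge2$, add $F_j-F_{j-1}$ auxiliary agents whose private offer lies strictly between $\ell_{j-1}$ and $\ell_j$. The hub now has $N$ mobile agents.

For property 2, suppose that exactly $j-1<N$ agents are fixed at or forced to the hub. It offers at least $\ell_j$ to all others. By (6), one of them is offered less than $\ell_j$ elsewhere, so she is forced next.

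For property 3, suppose that exactly $j\ge1$ agents are not yet fixed or forced away. The hub offers each of them at most $\ell_j$. By (6), one of them is offered more than $\ell_j$ elsewhere, so she is forced next. ∎

We use two kinds of ports. A port with $\alpha_i<\beta_i$ contributes $+1$ to $a-b$ on the open interval $(\alpha_i,\beta_i)$. An output with band $[\beta_i,\alpha_i]$ contributes $-1$ on that closed band, and she always meets the conditions in properties 2 and 3. Both kinds contribute $0$ elsewhere.

**Lemma 3.6 (Inverter).** Let $B$ be a band. Let $\mathcal R$ be a bundle of bands of the same color in $B^\circ$ with $\operatorname{cov}_{\mathcal R}<k$ everywhere. Then one hub, with arbitrarily small $\eta$, yields an inverting module from $kB$ to $\mathcal R$.

*Proof.* Choose a band $W\subset B^\circ$ that contains all bands of $\mathcal R$. Give the $k$ inputs the numbers $\alpha_i=\min B$ and $\beta_i=\max B$. Then (5) holds, and for small $\eta$ all offers of the hub lie in $B$. Inputs of value $1$ are at the hub and force the outputs there, which gives the outputs value $0$. Inputs of value $0$ force the outputs away. ∎

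Squares let us change color. A square in a clean interval has the red band $p(I)$ and the blue band $p(1-J)$. A *converter* $\tau$ is such a square with one of these bands designated as $\operatorname{In}(\tau)$ and the other as $\operatorname{Out}(\tau)$.

**Lemma 3.7 (Layer).** Let $W$ be a band. Let $\tau_1,\dots,\tau_m$ be converters whose Out-bands have the color of $W$ and meet $W$. Let $B_i$ be a band that contains $\operatorname{In}(\tau_i)$ in its interior. If $\mathcal R$ is a bundle of bands in $W$ with
$$\operatorname{cov}_{\mathcal R}(\theta)<k\cdot\#\{i:\theta\in\operatorname{Out}(\tau_i)^\circ\}\qquad\text{for all }\theta\in W,$$
then $(k+2)(B_1+\dots+B_m)\Rightarrow\mathcal R$.

*Proof.* Take $k$ copies of each square. In each copy, the mobile agent of the In-color is a wire with band $\operatorname{In}(\tau_i)$ whose target is the square. Her value decides which endpoint of $\operatorname{Out}(\tau_i)$ the square offers to the other mobile agent.

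We can pass from $(k+2)B_i$ to $k\operatorname{In}(\tau_i)$ with one inverter. We can also use two, going through $k+1$ copies of an intermediate band. For each $i$, choose the option under which input $0$ produces the lower endpoint and input $1$ the upper endpoint.

Now make the agents of the Out-color ports of one hub for $W$, with the lower endpoint as $\alpha$ and the upper endpoint as $\beta$. Attach the outputs $\mathcal R$ to the same hub. Condition (5) is exactly our assumption. Input $0$ forces everybody to the hub, and input $1$ forces everybody away. ∎

With enough input wires, a signal can reach any band of a clean interval.

**Lemma 3.8 (Spreading).** Let $X$ be clean and let $B\subset p(X)$ be a red band. For every red band $B'\subset p(X)$ and every blue band $B'\subset p(1-X)$, there is $j$ with $jB\Rightarrow B'$.

*Proof.* Call $B'$ *reachable* if such a $j$ exists. We identify red and blue bands with subintervals of $X$ through $p(x)$ and $p(1-x)$, respectively. Call a converter *usable* if its In-band lies in the interior of a reachable band. By compactness and Lemma 3.7 with $k=2$, a band is reachable if it is covered by the open Out-bands of usable converters.

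Two inverters show that every red band in $B^\circ$ is reachable. Let $(u,v)\subseteq X$ be a maximal open interval in which all red bands are reachable. It exists because this property passes to nested unions.

By Lemma 2.2, each $x\in[u,v)\cap X$ lies in $J^\circ$ for a square in $X$ with $I\subset(u,v)$. Hence all blue bands in some interval $(u',v)$ are reachable, where $u'\le u$, and $u'<u$ if $u\in X$.

In turn, each $x\in(u',v]\cap X$ lies in $I^\circ$ for a square in $X$ with $J\subset(u',v)$. Hence all red bands in some interval $(u',v')$ are reachable, where $v'\ge v$, and $v'>v$ if $v\in X$.

Maximality gives $(u,v)=X$. The first of the two steps then covers all blue bands as well. ∎

So far, more outputs require more inputs. Skewness removes this dependence.

**Theorem 3.9 (Amplifier).** Let $p$ be skew, with $X_1,X_2$ as in Definition 1.2. For every red band $B\subset p(X_1)$ there is a number $j(B)$ such that
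$$j(B)\,B\Rightarrow\mathcal R$$
holds for every bundle $\mathcal R$ of red bands in $p(X_1)$.

*Proof.* **Step 1: Setup.** Choose a compact interval $Y_1\subset X_1$ on whose interior $\sigma$ is not a power function, and put $Y_2=\sigma(Y_1)$. Our three *windows* are the red band $W_0=p(Y_1)=p(Y_2)$ and the blue bands $W_i=p(1-Y_i)$ for $i=1,2$. Let $\Omega$ be their disjoint union.

Let $\mathcal T$ be the set of all converters, in both directions, whose square lies in $Y_1^\circ$ or $Y_2^\circ$. For a square in $Y_i^\circ$, we regard its two bands as subsets of $W_0$ and $W_i$.

For each window, Lemma 2.2 provides finitely many converters in $X_1$ or $X_2$ whose open Out-bands meet the window and together cover it. We call these the *covering* converters. Let $\mathcal D$ be the bundle of their In-bands, each slightly enlarged. Fix a red band $B_0\subset W_0^\circ$. By Lemma 3.8, $KB_0\Rightarrow\mathcal D$ for some $K$.

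On $\Omega$, consider the bounded lower semicontinuous functions
$$h_\tau=\mathbf 1_{\operatorname{Out}(\tau)^\circ}-\mathbf 1_{\operatorname{In}(\tau)}\quad(\tau\in\mathcal T),\qquad\qquad h_*=1-K\,\mathbf 1_{B_0}.$$

**Step 2: Some finite non-negative combination of these functions is positive on all of $\Omega$.** Suppose not. The continuous functions that lie below such a combination form a convex cone in $C(\Omega)$. This cone misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\pi$ on $\Omega$ gives every function in the first cone a non-positive integral.

Each $h_\tau$, and also $h_*$, is an increasing limit of continuous functions. Therefore
$$\int h_\tau\,d\pi\le0\quad(\tau\in\mathcal T)\qquad\text{and}\qquad\int h_*\,d\pi\le0 .$$

Pull $\pi$ back to $Y_i^\circ$ from $W_0^\circ$ and from $W_i^\circ$, and call the results $\mu_i$ and $\nu_i$. The inequalities for the $h_\tau$ are the hypotheses of Lemma 2.3. Hence $d\mu_i=c_i\,dx/x$. Both $\mu_1$ and $\mu_2$ come from the same measure on $W_0^\circ$, so
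$$c_1\,|\ln y-\ln x|=c_2\,|\ln\sigma(y)-\ln\sigma(x)|\qquad\text{for all }x,y\in Y_1^\circ .$$
Since $\sigma$ is strictly monotone and not a power function, $c_1=c_2=0$. Then $\pi(B_0)=0$ and $\int h_*\,d\pi=1$, a contradiction.

**Step 3: A bundle that grows.** Positivity of the combination from Step 2 amounts to finitely many strict linear inequalities in its coefficients. We may therefore take the coefficients to be integers. This gives an integer $e\ge0$ and converters $\tau_1,\dots,\tau_m\in\mathcal T$, possibly repeated, such that on $\Omega$
$$H(\theta):=e+\#\{i:\theta\in\operatorname{Out}(\tau_i)^\circ\}\ >\ eK\,\mathbf 1_{B_0}(\theta)+\#\{i:\theta\in\operatorname{In}(\tau_i)\}.$$

The sets counted on the left are open and those on the right are closed. By compactness, the inequality survives when each $\operatorname{In}(\tau_i)$ is replaced by a slightly larger band $B_i$ in the same window. Put
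$$\mathcal P=B_1+\dots+B_m+eK\,B_0,\qquad L=\max H .$$
Then $\operatorname{cov}_{\mathcal P}\le H-1\le(1-1/L)H$ on $\Omega$. It follows that $(k+3)\operatorname{cov}_{\mathcal P}<kH$ for every $k\ge3L$.

Start from $(k+2)\mathcal P$ and convert the part $(k+2)eK\,B_0$ into $(k+2)e\,\mathcal D$. Then apply Lemma 3.7 to each window. Use those $\tau_i$ whose Out-band belongs to the window, together with $e$ copies of its covering converters. Their open Out-bands cover each $\theta$ at least $H(\theta)$ times. We obtain
$$(k+2)\,\mathcal P\Rightarrow(k+3)\,\mathcal P\qquad\text{for all }k\ge3L.\tag{7}$$

**Step 4: Conclusion.** By Lemma 3.8 there is $j(B)$ with $j(B)B\Rightarrow(3L+2)\mathcal P$. Iterating (7) yields arbitrarily many copies of $\mathcal P$.

Since $H>0$ on $W_1$, either $e>0$ or some $\tau_i$ has a red In-band. So $\mathcal P$ contains a red band. By Lemma 3.8, enough copies of this band yield $\mathcal R$, and we drop all other outputs. ∎

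## 3.3 Mixed Equilibria and Dynamics

Let $p$ be skew and fix a red band $B\subset p(X_1)$. A *signal* is a group of $j(B)$ wires with band $B$. It has value $z$ if all its wires do. By Theorem 3.9, a signal can be turned into any bundle of red bands in $p(X_1)$. Conversely, $j(B')$ wires with any such band $B'$ can be turned into a signal.

**Lemma 3.10.** There are modules NOT, NOR and PURIFY whose inputs and outputs are signals. If all input signals of such a module have values, then all its other mobile agents are forced. In this case NOT and NOR compute their Boolean functions, and PURIFY outputs two copies of its input. Moreover, if one input of NOR has value $1$, its output is forced to $0$ regardless of the other input.

*Proof.* **NOT.** Choose a band $B'\subset B^\circ$. Amplify the input to $(j(B')+1)B$, invert to $j(B')B'$, and amplify to a signal.

**NOR.** Use a rising flank and many pinned agents to build a resource with three mobile red agents whose offers $\ell_1<\ell_2<\ell_3$ lie in $B$. Two of these agents are inputs with band $B$. The third is an output with a band $B'\subset(\ell_1,\ell_2)$. She is forced to $0$ if some input has value $1$, and to $1$ if both have value $0$.

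Take $j(B')$ copies of this resource. Amplify each input signal so that it supplies one wire to every copy, and amplify the outputs to a signal.

**PURIFY.** Choose bands $B_1,B_2\subset B^\circ$ with $\gamma:=\min B_2-\max B_1>0$. Apply NOT and amplify to sufficiently many copies of $B$. Then apply a single inverter with $\eta\le\gamma/3$ and outputs $j(B_1)B_1+j(B_2)B_2$. We call its hub the *central hub*. Finally, amplify each of the two groups to a signal. ∎

A *circuit* is a set of NOT, NOR and PURIFY gates, with cycles allowed. Each node is the output of exactly one gate and the input of at most one other gate. Replacing gates by modules and nodes by signals gives a graph of linear size. Its agents have degree at most two. As there are only three kinds of modules, its resource degrees are bounded by a constant $\Delta=\Delta(p)$.

The problem Pure-Circuit asks for an assignment of values in $\{0,1,\bot\}$ to the nodes of a circuit such that:

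- NOT negates an input in $\{0,1\}$;
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$;
- PURIFY copies an input in $\{0,1\}$ to both outputs, and always has at least one output in $\{0,1\}$.

This problem is PPAD-complete [DFHM22, Corollary 2.3]. We now obtain our main result.

**Theorem 3.11.** For every skew $p$, and in particular for every single-peaked $p$, there are constants $\Delta$ and $\varepsilon>0$ such that computing an $\varepsilon$-equilibrium is PPAD-complete on graphs with $\Delta_G\le\Delta$ and agents of degree at most two.

*Proof.* These games are graphical games of bounded degree, so the problem lies in PPAD [DGP09]. If $p$ takes irrational values, we round the finitely many relevant ones to within $\varepsilon/4$ and compute an $\varepsilon/2$-equilibrium.

For hardness, take an $\varepsilon$-equilibrium of the game built from a circuit. A resource that an agent uses with probability above $\sqrt\varepsilon$ is worse than her other resource by at most $\sqrt\varepsilon$. Round every probability of at most $\sqrt\varepsilon$ down to zero, moving it to the agent's other resource. This changes each offer by at most $\Delta\omega\sqrt\varepsilon$, where $\omega=\max p-\min p$. Afterwards, no agent uses a resource that is worse than her other one by more than
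$$\varepsilon'=(1+2\Delta\omega)\sqrt\varepsilon .$$

The three modules and their parts involve finitely many forcing steps, and each holds with a positive margin. Choose $\varepsilon<1/4$ so small that $\varepsilon'$ is below all these margins and below $\gamma/3$. A comparison that holds with some margin in all relevant pure profiles also holds in expectation. By induction along the forcing order, if the fixed inputs have their values with probability one, then every forced agent is at her forced resource with probability one.

Assign $z\in\{0,1\}$ to a node if its signal has value $z$ with probability one, and assign $\bot$ otherwise. Lemma 3.10 gives every condition of Pure-Circuit, except that PURIFY must have a Boolean output when its input is $\bot$.

To see this, consider its central hub. For any two mobile agents of the hub, the numbers of other mobile users differ by at most one in every outcome. Their expected offers therefore differ by at most $\gamma/3$.

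If all its $B_1$-wires have value $0$ with probability one, the first output signal has value $0$. Otherwise some $B_1$-wire uses her target with positive probability, so the hub offers her at most $\max B_1+\varepsilon'$. Every $B_2$-wire is then offered at most
$$\max B_1+\varepsilon'+\gamma/3<\min B_2-\varepsilon' .$$
So all $B_2$-wires use their targets with probability one, and the second output signal has value $1$. ∎

The same modules also control the dynamics. A *schedule* is a sequence in which every agent occurs at least once and at most four times. It is repeated forever. On her turn, an agent switches resources exactly if this raises her utility.

**Theorem 3.12.** For every skew $p$ there is a constant $\Delta$ such that the following problem is PSPACE-complete. Given a graph with $\Delta_G\le\Delta$ and agents of degree at most two, a starting profile and a schedule, decide whether the dynamics reach an IAE.

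*Proof.* The dynamics are deterministic and have at most exponentially many states, so they can be simulated in polynomial space.

For hardness, let an acyclic Boolean circuit compute $F\colon\{0,1\}^m\to\{0,1\}^m$, and let $y\in\{0,1\}^m$. It is PSPACE-hard to decide whether $y,F(y),F^2(y),\dots$ reaches a fixed point. Indeed, $F$ can be the configuration map of a polynomial-space machine that stays put after accepting and alternates between two configurations after rejecting.

Express $F$ with our gates, using PURIFY to copy values. Append two layers of NOT gates and identify the final outputs with the inputs. Start from any profile in which the input signals have the values $y$.

Each gate has at most four Boolean input vectors. For each of them, Lemma 3.10 gives an order in which its internal agents and outputs are forced. The *word* of the gate is the concatenation of these orders. The schedule consists of the words of the gates of $F$ in topological order, then those of the first and second NOT layer, and finally the pinned agents.

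While a word runs, the inputs of its gate do not move. During the order that belongs to their values, each agent takes her forced resource. She keeps it for the rest of the word, because the agents forced before her do. Hence after $t$ periods the input signals have the values $F^t(y)$.

If an IAE is reached, these values never change again, so the sequence reaches a fixed point. Conversely, suppose it reaches a fixed point. Then in some later period every gate sees the same inputs as in the period before, and its agents are already at their forced resources. Nobody moves in that period although everybody has a turn, so the profile is an IAE. ∎

# 4 Conclusions & Outlook

Among admissible utilities, the entropy potential accounts for all guaranteed stability. Without monotonicity, impact-aware equilibria can fail to exist, and deciding their existence is NP-complete. For skew utilities, which include every single-peaked one, the game simulates circuits with feedback. Unless PPAD-complete problems can be solved in polynomial time, no efficient procedure finds mixed $\varepsilon$-equilibria in all such games, even for a constant $\varepsilon=\varepsilon(p)$.

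Several questions remain. Theorems 3.11 and 3.12 do not cover non-monotone utilities that fail to be skew. These include utilities whose matchings are power functions, and some with $p(0)>p(1)$. Our constants $\Delta$ and $\varepsilon$ in these theorems are not explicit, and Theorem 3.12 concerns a given schedule rather than arbitrary improving moves. Finally, the amplifier relies on the impact of single agents. It therefore leaves open the complexity for the impact-blind agents of [GKLS23] and for a continuum of agents.
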